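# Optimal Approximate Equilibria in Heterogeneous and Interdependent Multidefender Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When several defenders pay to protect their own targets from a common attacker, a Nash equilibrium among them may not exist. Lou, Smith and Vorobeychik analyzed the best approximate equilibrium and its price of anarchy for identical defenders with identical, independent targets. They treated their heterogeneous, interdependent model with heuristics. We prove guarantees for that model, keeping their assumption that the attacker breaks ties uniformly at random.

Let $\epsilon^*$ be the infimum of the $\epsilon$ for which an $\epsilon$-equilibrium exists. For arbitrary independent targets, we give an exact formula for $\epsilon^*$, evaluate it in polynomial time, and decide in polynomial time whether an exact equilibrium exists. For interdependent targets, we show that $\epsilon^*$ is at most half the range of attack losses, and that the constant $1/2$ is optimal for every number $n\ge2$ of defenders. With interdependence, $\epsilon^*$ has an additive fully polynomial approximation scheme for fixed $n$, and is NP-hard to compute exactly for $n=3$. Finally, if targets are independent and the attacker gains what the owner loses, the price of anarchy of optimal approximate equilibria is at most $3n/2$. This is tight for even $n$.

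## 1 Introduction

Stackelberg security games were developed for a single agency that commits to a randomized defense, after which an attacker chooses a target (Conitzer & Sandholm, 2006; Kiekintveld et al., 2009). Power grids and communication networks have many operators instead. These differ in size, costs and exposure, and an attack on one may harm the others.

Lou, Smith and Vorobeychik (2015), henceforth LSV, proposed a hierarchy of models for such systems. Their main theorems (Theorems 7 and 8 there) describe when an equilibrium exists and, when none does, the $\epsilon$-equilibrium with the smallest $\epsilon$. These theorems need three assumptions: targets are identical, targets are independent, and all defenders own equally many. Without the assumptions, LSV compute best responses by mixed-integer programming and search for equilibria heuristically.

We remove these assumptions in two steps.

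1. **Independent targets.** For arbitrary ownership, costs, losses, attacker values and security configurations, we determine $\epsilon^*$ exactly and decide equilibrium existence, both in polynomial time (Theorem 2). If the attacker gains what the owner loses, optimal approximate equilibria have price of anarchy at most $3n/2$. The bound is tight for even $n$ and within 1 for odd $n$ (Theorem 3). For such an attacker and identical targets, LSV found a value below $n+1$.

2. **Interdependent targets.** If attack losses lie in $[0,R]$, then for every $\delta>0$ a $(1/2+\delta)R$-equilibrium exists and can be found in polynomial time, however large the protection costs are. The constant is optimal for every $n\ge2$, so the $O(1/n)$ decay of $\epsilon^*$ found by LSV depends on homogeneity (Theorem 4). For fixed $n$, an $(\epsilon^*+\delta R)$-equilibrium can be found in time polynomial in the input size and $1/\delta$ (Theorem 5). Deciding whether $\epsilon^*=0$ is NP-hard with three defenders (Theorem 6).

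We also correct Theorem 8 of LSV in a parameter range where its coverage probability exceeds 1 (Theorem 1).

Section 2 discusses earlier work. Section 3 defines the models and solves the best response problem. Sections 4 and 5 treat independent and interdependent targets. Two longer proofs appear in the Appendix.

## 2 Related Work

The closest work is LSV and its conference companion (Lou & Vorobeychik, 2015). Their interdependent model builds on the single-defender model of Letchford and Vorobeychik (2012). We know of no earlier nontrivial general bound on $\epsilon^*$ for it, nor an efficient algorithm with a guarantee.

Later work mostly studies defenders who spread fixed, free resources over shared targets and evaluate deviations under pessimistic tie-breaking. In that setting, Gan, Elkind and Wooldridge (2018) show that $\epsilon$-equilibria exist for every $\epsilon>0$ under mild assumptions, while deciding exact existence is NP-hard. Mutzari, Aumann and Kraus (2022) obtain robust approximate equilibria against a noisy attacker, and Song, Ling and Fang (2023) add schedules. Those results do not apply here, where protection is costly and $\epsilon^*$ can be positive.

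Paying to divert an attacker resembles bidding in an all-pay contest (Baye, Kovenock, & de Vries, 1996; Siegel, 2009). The same competition appears in weakest-target games (Johnson et al., 2011). That literature studies lotteries over effort levels. Like LSV, we take the protection probabilities themselves as the strategies.

We borrow several techniques. Organizing strategies by the attacker's utility follows Kiekintveld et al. (2009). The critical level in Theorem 4 is analogous to Siegel's *reach*. Its proof replaces an average by a centered sum, as in fractional programming (Dinkelbach, 1967). Theorem 5 uses knapsack-style rounding (Ibarra & Kim, 1975).

## 3 Multidefender Models

There are $n\ge2$ defenders and one attacker. The set $T$ of $m$ targets is partitioned into nonempty sets $T_1,\dots,T_n$, and defender $i$ owns $T_i$.

### 3.1 The General Model

In LSV's *General model*, every defender owns $k$ targets. Covering a target with probability $t$ costs $ct$, where $c>0$. The attacker picks a least-covered target uniformly at random. A target gives its owner $\Omega$ if it is not attacked, $U^c$ if attacked while covered, and $U^u$ if attacked while uncovered. We write
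$$K=kc,\qquad L=\Omega-U^u,\qquad D=\Omega-U^c,$$
and assume $0\le D\le L$ and $L>0$.

### 3.2 The Independent Model

Now let target $j$ have an arbitrary finite set $O_j$ of configurations. Configuration $o$ has cost $c_j^o\ge0$ and attacker value $V_j^o$. If $j$ is attacked in this configuration, its owner loses $\ell_j^o\ge0$. A strategy of defender $i$ chooses a distribution $q_j$ on $O_j$ for each $j\in T_i$. For a distribution $x$, we write $c_j(x)$, $V_j(x)$ and $\ell_j(x)$ for the expectations.

The *level* of target $j$ is $V_j(q_j)$. The *top level* of a strategy is the highest level among its targets, and its *top targets* are those at that level. The attacker chooses uniformly from the set $S(q)$ of targets of highest level in $T$.

The General model is the case of two configurations, with (cost, value, loss) equal to $(0,1,L)$ and $(c,0,D)$. We call an independent game *aligned* if $V_j^o=\ell_j^o$ for all $j,o$. LSV's Baseline and Multi-Target models are aligned.

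### 3.3 The Interdependent Model

Finally, let an attack on $j$ in configuration $o$ cause a loss $\ell_{ij}^o\ge0$ to each defender $i$. We keep the notation $\ell_j$ for the owner's loss. Defender $i$ minimizes her *total loss*
$$J_i(q)=\mathrm{cost}_i(q)+\frac1{|S(q)|}\sum_{j\in S(q)}\ell_{ij}(q_j),\qquad \mathrm{cost}_i(q)=\sum_{j\in T_i}c_j(q_j).$$
This is LSV's Interdependent model, with utilities negated and shifted by constants. It includes their network cascade games. Independence means that $\ell_{ij}^o=0$ whenever $j\notin T_i$.

### 3.4 Solution Concepts

A defender's *regret* at $q$ is $J_i(q)$ minus the infimum of her total loss over unilateral deviations. Let $\epsilon(q)$ be the largest regret. The profile is an *$\epsilon$-equilibrium* if $\epsilon(q)\le\epsilon$, and an *exact equilibrium* if $\epsilon(q)=0$. Exact equilibria are LSV's average-case Stackelberg equilibria. We put
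$$\epsilon^*=\inf_q\epsilon(q),$$
without assuming that the infimum is attained. In algorithmic statements the data are rational, with encoding length $N$.

### 3.5 Best Responses

Let $f_j=\min_oV_j^o$. For a level $a$ and a weight $w\ge0$, define
$$\kappa_j(a)=\min\{c_j(x):V_j(x)\le a\},\qquad \pi_j(a,w)=\min\{c_j(x)+w\ell_j(x):V_j(x)=a\},$$
where $\min\emptyset=\infty$. The function $\kappa_j$ is continuous and nonincreasing on $[f_j,\infty)$.

A target whose level exceeds $f_j$ can be *shaded*: mixing in a little of a least attractive configuration lowers its level at arbitrarily small cost. Hence the infimum cost of keeping $j$ strictly below $a$ is
$$\kappa_j^<(a)=\begin{cases}\kappa_j(a),&a>f_j,\\ \infty,&a\le f_j.\end{cases}$$
Define
$$P_i(a,d,w)=\min_{A\subseteq T_i,\ |A|=d}\Big[\sum_{j\in A}\pi_j(a,w)+\sum_{j\in T_i\setminus A}\kappa_j^<(a)\Big].$$
Consider the strategies with exactly $d$ targets at level $a$ and the rest below. Over these, $P_i(a,d,w)$ is the infimum of the cost plus $w$ times the sum of the owner's losses at those $d$ targets.

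Call a function of one variable *simple* if, in polynomial time, we can split the line into points and open intervals and describe the function on each part as affine or identically $\infty$.

**Lemma 1.** *In the Interdependent model, suppose that the highest level outside $T_i$ is $b$, that $r$ targets outside $T_i$ have this level, and that their average loss to $i$ is $y$. Then the infimum of $i$'s total loss is*
$$B_i(b,r,y)=\min\Big\{\inf_{a>b}\min_{d\ge1}P_i\big(a,d,\tfrac1d\big),\ \min_{d\ge0}\Big[P_i\big(b,d,\tfrac1{d+r}\big)+\frac{ry}{d+r}\Big]\Big\}.$$
*The functions $P_i(\cdot,d,w)$ and $B_i(\cdot,r,y)$ are simple.*

*Proof.* A strategy with top level $a>b$ and $d$ top targets is attacked only at those targets, which gives the first term. Every other strategy has $d\ge0$ targets at level $b$ and the rest below, which gives the second.

The function $\pi_j(\cdot,w)$ is the lower convex envelope of the points $(V_j^o,c_j^o+w\ell_j^o)$, and $\kappa_j(a)=\min_{h\le a}\pi_j(h,0)$. So between consecutive attacker values, every $\pi_j$ and $\kappa_j^<$ is affine or infinite. When $P_i$ is finite, an optimal $A$ contains all targets with $\kappa_j^<=\infty$ and is filled with those having the smallest differences $\pi_j-\kappa_j^<$. The order of these differences changes $O(m^2)$ times per interval, so $P_i$ is simple.

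A minimum of polynomially many simple functions is simple. So is $b\mapsto\inf_{a>b}F(a)$ when $F$ is simple. Hence $B_i$ is simple. ∎

By shading, a strategy within $\delta$ of a finite value of $P_i$ can be constructed in time polynomial in the input length and $\log(1/\delta)$.

## 4 Equilibrium Analysis with Independent Targets

### 4.1 The General Model

We begin with closed forms for an attacker who chooses a least-covered target. Part (a) extends Theorem 7 of LSV to unequal targets and defenders. We write $x^+=\max\{x,0\}$.

**Theorem 1.**

*(a) Suppose targets are independent, and target $j$ has the two configurations $(0,1,L_j)$ and $(c_j,0,D_j)$, where $c_j,L_j>0$ and $0\le D_j\le L_j$. Let $K_i=\sum_{j\in T_i}c_j$. An exact equilibrium exists if and only if*
$$K_i+\frac1m\sum_{j\in T_i}D_j\le\min\Big\{\min_{j\in T_i}L_j,\ K_i+\min_{j\in T_i}D_j\Big\}\quad\text{for all }i.$$
*In that case full coverage is the only exact equilibrium.*

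*(b) In the General model,*
$$\epsilon^*=\begin{cases}\dfrac{L(K-L+D)}{nK},&K\ge L,\\[2mm] (K+D/n-L)^+,&K<L.\end{cases}$$

*Proof.* (a) Suppose the least coverage is below 1, so every attacked target causes a positive loss. If two defenders are attacked, either gains by slightly raising her coverage. If only one is attacked, any other gains by slightly lowering hers. Thus only full coverage can be an equilibrium, and there $J_i$ is the left side of the inequality.

Against full coverage, the deviations with least coverage $t<1$ have infimum total loss $K_it+\min_{j\in T_i}[(1-t)L_j+tD_j]$. This is concave in $t$, so its infimum over $[0,1)$ is the right side.

(b) By (a) we may assume $K+D/n>L$. Let $\epsilon_0$ be the claimed value, and put
$$\gamma=K-L+D\in(0,K],\qquad \ell(t)=(1-t)L+tD,\qquad \rho(t)=\ell(t)/n+(Kt-L)^+.$$
A defender who is attacked alone at coverage $t$ has total loss at least $Kt+\ell(t)=L+\gamma t\ge L$.

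If $K>L$, cover all targets with probability $L/K$. Every deviation either costs at least $L$ or is attacked alone, so the regret is at most $\ell(L/K)/n=\epsilon_0$. If $K\le L$, full coverage has regret $K+D/n-L=\epsilon_0$.

For the lower bound we use two facts: $\rho\ge\epsilon_0$ on $[0,1]$, and $\gamma/2\ge\epsilon_0$. When $K\ge L$, they hold because $\rho$ is minimized at $L/K$, with value $\epsilon_0=L\gamma/(nK)$. When $K<L$, they follow from $\rho\ge D/n$, $\epsilon_0=\gamma-D(1-1/n)$ and $\gamma<D$.

Full coverage has regret $K+D/n-L$, which is either $\rho(1)$ or $\epsilon_0$. Now take a profile with least coverage $t<1$. A defender whose rivals have least coverage $t'<1$ can bring her total loss arbitrarily close to $\min\{Kt',L\}$ or below.

- If several defenders are attacked, one is attacked with probability at least $1/n$. Her regret is at least $\rho(t)$.
- If one defender is attacked and the others have least coverage $t'\in(t,1)$, her regret and that of any other defender sum to at least
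$$\big[Kt+\ell(t)-\min\{Kt',L\}\big]+\big[Kt'-\min\{Kt,L\}\big]\ge2\rho(t).$$
- If one defender is attacked and the others cover fully, these two regrets are at least $\gamma t$ and $K(1-t)$. They sum to at least $\gamma$.

In each case some regret is at least $\epsilon_0$. ∎

For $K\ge L$, part (b) is the value given by LSV. For $L-D/n<K<L$, no exact equilibrium exists, but their coverage probability $L/K$ exceeds 1. For example, with $n=2$, $K=D=3$ and $L=4$, their formula gives $4/3$, whereas $\epsilon^*=1/2$.

### 4.2 Arbitrary Independent Targets

With heterogeneous targets, we must also decide which defenders bear the attack. We do so by grouping profiles into *types*. Write $B_i(b,r)=B_i(b,r,0)$.

A **shared type** consists of a level $a$ and integers $0\le s_i\le|T_i|$ whose sum $s$ exceeds every $s_i$. It contains the profiles in which each defender $i$ has exactly $s_i$ targets at level $a$ and the rest below. Its *value* is
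$$\max_i\big[P_i(a,s_i,1/s)-B_i(a,s-s_i)\big].\tag{1}$$

A **sole type** consists of a defender $i$, levels $a>b$, an integer $1\le s\le|T_i|$, and integers $0\le r_{i'}\le|T_{i'}|$ for $i'\ne i$, with sum $r\ge1$. It contains the profiles in which $i$ has exactly $s$ targets at level $a$ and the rest below, while each $i'\neq i$ has exactly $r_{i'}$ targets at level $b$ and the rest below. Its *value* is
$$\max\Big\{P_i(a,s,1/s)-B_i(b,r),\ \max_{i'\ne i}\big[P_{i'}(b,r_{i'},0)-B_{i'}(a,s)\big]\Big\}.\tag{2}$$

**Theorem 2.** *In the Independent model, $\epsilon^*$ is the infimum of the values (1) and (2) over all types. In time polynomial in $N$, one can compute $\epsilon^*$, decide whether an exact equilibrium exists, and find one if so. An $(\epsilon^*+\delta)$-equilibrium can be found in time polynomial in $N$ and $\log(1/\delta)$.*

*Proof.* **The formula.** A profile has a shared type if $S(q)$ meets at least two of the sets $T_i$, and a sole type otherwise. Each type is a product of sets of individual strategies. On this product, each defender's best response value is the constant $B$-term shown in (1) or (2). By independence, her total loss depends only on her own strategy, and its infimum is the corresponding $P$-term. The defenders can approach these infima simultaneously. So the infimum of $\epsilon(q)$ over a type is its value, which is $\infty$ if the type is empty.

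**Fixed levels.** Call each difference $P-B$ in (1) or (2) a *term*. A term depends only on the levels, one defender, her count, and the totals $s$ and $r$. There are therefore polynomially many terms.

Fix the levels, the totals, a threshold and, for a sole type, the defender $i$. Each defender then has a set of counts for which her term is at most the threshold. Whether permitted counts can be chosen with the required sum is a subset-sum problem with integers at most $m$, which dynamic programming solves. Trying all totals, and all terms as thresholds, minimizes the value over the counts.

**Varying levels.** We describe sole types for a fixed $i$. Shared types are handled in the same way with one variable. Cut the $(a,b)$-plane along:

- the line $a=b$;
- the horizontal and vertical lines through all breakpoints of the $P$'s and $B$'s;
- every line on which two distinct affine pieces of terms agree.

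By Lemma 1 this gives polynomially many relatively open cells, of dimension 0, 1 or 2. On each cell, every term is affine or infinite, and the order of the terms is constant. Hence counts that are optimal at one point of a cell are optimal throughout it, and the optimal value is a single term. We find this term at a sample point of each cell with $a>b$.

Cells of finite value are bounded, because $a$ and $b$ must be levels of targets. The infimum over such a cell is the least value of its affine function at a vertex of its closure. This computes $\epsilon^*$. To obtain an $(\epsilon^*+\delta)$-equilibrium, take a point of the best cell near the best vertex, and strategies that nearly attain the $P$-terms.

**Exact equilibria.** Suppose a distribution $x$ with $V_j(x)<a$ attains $\kappa_j^<(a)$. Then $c_j(x)=\min_oc_j^o$, since otherwise we could mix in a little of a cheaper configuration. Accordingly, set $\tilde\kappa_j(a)=\min_oc_j^o$ if some cheapest configuration has value below $a$, and $\tilde\kappa_j(a)=\infty$ otherwise. Replace $\kappa^<$ by $\tilde\kappa$ in the $P$-terms of (1) and (2), leaving the $B$-terms unchanged.

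A finite modified value equals $\epsilon(q)$ for an explicit profile $q$ of that type. Conversely, at an exact equilibrium every defender attains her $P$-term. Each infimum $\kappa_j^<$ that she uses is then attained, so the modified value is 0. Thus an exact equilibrium exists if and only if some modified value is 0.

The modified $P$'s are simple by the proof of Lemma 1, so the same cell construction applies. A nonnegative affine function vanishes somewhere on a relatively open cell only if it vanishes on the whole cell. Testing one point per cell therefore suffices. ∎

### 4.3 Price of Anarchy

The *social loss* of a profile is $SL(q)=\sum_iJ_i(q)$. In an aligned game it equals the total cost plus the highest level. It is therefore continuous and has a minimum, $OPT$. Following LSV, we compare $OPT$ with the social loss of optimal approximate equilibria.

**Theorem 3.** *For aligned independent games with $OPT>0$:*

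*(a) Every exact equilibrium has $SL(q)\le n\cdot OPT$.*

*(b) For every $\delta\ge0$, every $(\epsilon^*+\delta)$-equilibrium has $SL(q)\le\frac{3n}2OPT+n\delta$.*

*(c) For every $n\ge2$ and $0<\eta\le1/(3n)$, there is such a game with one target per defender, losses at most $1+\eta$, and $\epsilon^*=1/2$. It has an $\epsilon^*$-equilibrium with $SL(q)/OPT$ at least $\frac{3n/2}{1+\eta}$ if $n$ is even, and at least $\frac{3n/2-1}{1+\eta}$ if $n$ is odd.*

*Proof.* Let $q^0$ be socially optimal. By playing her part of $q^0$, a defender has total loss at most $OPT$, whatever the others do. Hence $SL(q)\le n(OPT+\epsilon(q))$ for every $q$. This proves (a), and reduces (b) to showing $\epsilon^*\le OPT/2$.

Restrict each target to the polytope of distributions with $V_j(x)\le OPT$. The restricted game contains $q^0$. Taking the vertices of these polytopes as configurations, it is a game of our form with losses in $[0,OPT]$. Theorem 4, whose upper bound is proved independently below, gives it a $(1/2+\delta')OPT$-equilibrium for every $\delta'>0$.

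A defender who deviates outside the restriction is attacked alone and loses more than $OPT$. This is worse than deviating to her part of $q^0$. So regrets are the same in the original game, and $\epsilon^*\le OPT/2$.

Part (c) is proved in the Appendix. ∎

The bound in (a) is attained in LSV's Baseline model when a target's value equals its protection cost.

## 5 Analysis with Interdependent Targets

### 5.1 A Sharp Bound on Regret

With interdependence, a defender cares which foreign target is attacked, and may even want to attract the attack herself. Our construction lowers all levels together until some defender nearly prefers being attacked. The delicate case is when several targets then compete to be attacked at the same level.

**Theorem 4.** *In the Interdependent model, suppose $0\le\ell_{ij}^o\le R_i$ for all $i,j,o$, where $R_i>0$. For every $\delta>0$ there is a profile in which each defender $i$ has regret at most $(1/2+\delta)R_i$. It can be found in time polynomial in $N$ and $\log(1/\delta)$. For every $n\ge2$, the constant $1/2$ is optimal, even for independent targets.*

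*Proof.* Optimality follows from Theorem 3(c). For the upper bound, divide each defender's costs and losses by $R_i$, so that all losses lie in $[0,1]$.

**The critical level.** Let $f=\max_jf_j$. For $a\ge f$, let $C_i(a)=\sum_{j\in T_i}\kappa_j(a)$. Say that $i$ *concedes at* $a\ge f$ if she has a strategy with top level at least $a$, and a top target $j$, such that
$$\mathrm{cost}_i+\ell_j(q_j)\le C_i(a)+\tfrac12.$$
Call this strategy and target a *witness*. The levels at which someone concedes form a compact set, because strategy spaces are compact and each $C_i$ is continuous. Let $a^*$ be its maximum, or $f$ if it is empty. Write $C_i^*=C_i(a^*)$.

Every strategy of $i$ with top level $h>a^*$ satisfies, for each of its top targets $j$,
$$\mathrm{cost}_i+\ell_j(q_j)\ge C_i^*+\tfrac12,\qquad\text{and hence}\qquad \mathrm{cost}_i\ge C_i^*-\tfrac12.\tag{3}$$
Indeed, $i$ concedes at no $a\in(a^*,h]$, and we may let $a$ decrease to $a^*$. Every strategy with top level at most $a^*$ costs at least $C_i^*$.

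**Case 1: some witness at $a^*$ has top level above $a^*$.** Let its owner $i$ play it, shading her other top targets at total cost at most $\delta$. This is possible because their level exceeds $f$. Every other defender plays a cheapest strategy with top level at most $a^*$. Only the witness target $j$ is attacked.

We have $J_i\le C_i^*+\frac12+\delta$. Every deviation of $i$ has total loss at least $C_i^*$: either it costs that much, or it is attacked alone and (3) applies.

Another defender $i'$ has total loss $C_{i'}^*+y$, where $y=\ell_{i'j}(q_j)\le1$. A deviation with top level at most $a^*$ neither changes the attack nor saves cost. After any other deviation, the attack falls on $j$ or on one of her top targets. By (3), her cost plus attack loss is at least $C_{i'}^*-\frac12+y$ in the first event, and at least $C_{i'}^*+\frac12$ in the second. She gains at most $1/2$.

**Case 2: no witness at $a^*$ has top level above $a^*$.** We construct a set of targets to be tied at $a^*$.

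Call $j$ *forced* if $f_j=a^*$. For $x$ with $V_j(x)=a^*$, define the extra cost $e_j(x)=c_j(x)-\kappa_j(a^*)\ge0$. For $t\ge1$, put
$$\psi_j(t)=\max_{x:\,V_j(x)=a^*}\Big[\tfrac12-\ell_j(x)-t\,e_j(x)\Big].$$
This function is continuous and nonincreasing, or identically $-\infty$ if no such $x$ exists. Set $\tau_j=\infty$ if $j$ is forced. Otherwise set $\tau_j=\sup\{t\ge1:\psi_j(t)\ge0\}$, with $\tau_j=0$ if this set is empty.

Some $\tau_j$ is at least 1. If $a^*=f$, there is a forced target. If $a^*>f$, there is a witness with top level exactly $a^*$. Its target $j$ satisfies $e_j(q_j)+\ell_j(q_j)\le\frac12$, so $\psi_j(1)\ge0$.

Sort the targets so that $\tau_{(1)}\ge\dots\ge\tau_{(m)}$, and set $\tau_{(m+1)}=0$. Let $s$ be the largest index with $\tau_{(s)}\ge s$. Let $S$ consist of the first $s$ targets, and fix $t=\max\{s,\tau_{(s+1)}\}$. Then $S$ contains all forced targets, and $\tau_{(s+1)}\le t\le\tau_{(s)}$. Consequently,
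$$s\le t<s+1,\qquad \psi_j(t)\ge0\ \text{ for unforced }j\in S,\qquad \psi_j(t)\le0\ \text{ for }j\notin S.\tag{4}$$

For $j\in S$, let $q_j$ attain $\psi_j(t)$. For $j\notin S$, choose $q_j$ with level below $a^*$ and cost at most $\kappa_j(a^*)+\delta/m$. Fix a defender $i$, and put
$$e=\sum_{j\in S\cap T_i}e_j(q_j),\qquad z=\frac1s\sum_{j\in S}\Big(\tfrac12-\ell_{ij}(q_j)\Big),\qquad X=e+\tfrac12-z.$$
Then $|z|\le\frac12$ and $J_i\le C_i^*+X+\delta$.

An unforced $j\in S$ has $\ell_j(q_j)+te_j(q_j)\le\frac12$ by (4). A forced $j$ has $\ell_j(q_j)+te_j(q_j)\le1$, because a distribution attaining $\kappa_j(a^*)$ has level $a^*$ and no extra cost. Since $s\le t$,
$$X=\frac1s\Big[\sum_{j\in S\cap T_i}\big(\ell_j(q_j)+s\,e_j(q_j)\big)+\sum_{j\in S\setminus T_i}\ell_{ij}(q_j)\Big]\le1.\tag{5}$$

A deviation of $i$ with top level above $a^*$ is attacked alone. By (3) and (5), it gains at most $\frac12+\delta$. Consider any other deviation, and let $S'$ be the set of all targets at level $a^*$ afterwards. It contains every forced target.

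If $S'$ is empty, then $S\subseteq T_i$ and no target is forced. The expression in (5) then gives $X\le\frac12$. The deviation costs at least $C_i^*$, so it gains at most $\frac12+\delta$.

Otherwise $S'$ is the new attack set. Let $s'=|S'|$, and define $e',z',X'$ for the new profile as above. The new total loss is at least $C_i^*+X'$, so it suffices to show $X-X'\le\frac12$. We claim that
$$s'z'-te'\le sz-te.\tag{6}$$
Targets outside $T_i$ contribute equally to both sides. A target $j\in T_i$ contributes at most $\psi_j(t)$ on the left if $j\in S'$, and exactly $\psi_j(t)$ on the right if $j\in S$. Targets in $S\setminus S'$ are unforced, so (4) proves the claim.

By (6),
$$X-X'=e-e'-z+z'\le z'\Big(1-\frac{s'}t\Big)-z\Big(1-\frac st\Big).$$
There are three possibilities.

- If $z'\le0$, then $X'\ge\frac12$, and (5) gives $X-X'\le\frac12$.
- If $z'>0$ and $s'\ge t$, the right side is at most $\frac12(1-s/t)\le\frac12$.
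- If $z'>0$ and $s'<t$, the right side is at most $1-\frac{s+s'}{2t}$. This is at most $\frac12$, since $s+s'\ge s+1>t$.

**Computation.** Defender $i$ concedes at $a\ge f$ exactly when
$$\min_{j\in T_i}\ \min_{h\ge a}\Big[\pi_j(h,1)+\sum_{j'\in T_i\setminus\{j\}}\kappa_{j'}(h)\Big]\le C_i(a)+\tfrac12.$$
The bracketed functions and both sides are simple. So we can find $a^*$, decide which case holds, and find a witness in Case 1. In Case 2, each $\psi_j$ is a maximum of $O(|O_j|^2)$ affine functions of $t$, one for each vertex of $\{x:V_j(x)=a^*\}$. The thresholds $\tau_j$ and the distributions $q_j$ are therefore computable in polynomial time. ∎

Equality can occur. By Theorem 1(b), the General model with $n=2$ and $D=L\le K$ has $\epsilon^*=L/2$.

### 5.2 Approximating the Optimal Equilibrium

A particular game may have $\epsilon^*$ well below this bound. For a fixed number of defenders, we can approach the optimum of the given game efficiently.

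**Theorem 5.** *In the Interdependent model with losses in $[0,R]$, where $R>0$, an $(\epsilon^*+\delta R)$-equilibrium can be computed in time $(N/\delta)^{O(n^2)}$ for every $\delta\in(0,1]$.*

The proof is in the Appendix. Unless P = NP, the exact algorithm of Theorem 2 has no counterpart here.

**Theorem 6.** *In the Interdependent model, deciding whether $\epsilon^*=0$ is NP-hard, even with three defenders and two configurations per target.*

*Proof.* It is NP-hard to decide whether a list of rationals $\beta_j$ has a nonempty sublist summing to zero: append the negated target sum to a Subset Sum instance (Karp, 1972). Scale the list so that $|\beta_j|\le1/4$.

Defender 1 has no costs or losses. She owns one *item* target for each $\beta_j$, with attacker values 1 and 0 in its two configurations. In either configuration, an attack on item $j$ causes loss $\frac12+\beta_j$ to defender 2 and $\frac12-\beta_j$ to defender 3.

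Defenders 2 and 3 each own one target, whose configurations have (cost, value) equal to $(0,2)$ and $(1,0)$. Level $h$ thus costs $1-h/2$. An attack on such a target always causes loss 1 to its owner and none to anyone else. Each of these defenders can guarantee total loss at most 1 by paying nothing.

Suppose a zero-sum sublist exists. Put its items at level 1 and the other items at level 0. Let defenders 2 and 3 each pay $\frac12+\delta$, so that each has total loss $1+\delta$. A deviation to a level at most 1 has cost and attack loss both at least $\frac12$. A deviation above 1 has attack loss 1. The regret is at most $\delta$, so $\epsilon^*=0$.

Suppose no zero-sum sublist exists. Let $\omega>0$ be the least absolute average of a nonempty sublist. Assume some profile has regret $\epsilon<\min\{\omega,1/(4m)\}$.

If only items are attacked, defenders 2 and 3 both pay at least $\frac12$, and one has attack loss at least $\frac12+\omega$. Her regret is at least $\omega$. So, by symmetry, defender 2's target is attacked.

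Its level is positive. Otherwise both defenders pay 1 and their attack losses sum to 1, so one has regret at least $\frac12$. No other target is attacked: every other target causes defender 2 a loss of at most $3/4$, so shading would show that her regret is at least $1/(4m)$.

Defender 2 therefore has attack loss 1 and pays at most $\epsilon$. Defender 3 could move to just below her, so pays at most $2\epsilon<\frac12$ and is above every item. Defender 2 can then move just below defender 3 and avoid all attack loss. Her regret is at least $1-2\epsilon>\epsilon$, a contradiction. Hence $\epsilon^*>0$. ∎

## 6 Conclusion

Under uniform tie-breaking, optimal approximate equilibria can be analyzed without symmetry. With independent targets, the optimal regret is computable exactly in polynomial time. With interdependent targets, it never exceeds half the range of losses, and it can be approximated efficiently for a fixed number of defenders. Heterogeneity also changes the predictions. Regret need not vanish as defenders are added, and in aligned games the worst-case price of anarchy of optimal approximate equilibria rises from about $n$ to about $3n/2$.

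We leave open whether interdependent games have a polynomial-time approximation scheme when $n$ is part of the input, and the exact constant in Theorem 3 for odd $n$.

## References

Baye, M. R., Kovenock, D., & de Vries, C. G. (1996). The all-pay auction with complete information. *Economic Theory*, 8.

Conitzer, V., & Sandholm, T. (2006). Computing the optimal strategy to commit to. In *ACM EC*.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13.

Gan, J., Elkind, E., & Wooldridge, M. (2018). Stackelberg security games with multiple uncoordinated defenders. In *AAMAS*.

Ibarra, O. H., & Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22.

Johnson, B., Grossklags, J., Christin, N., & Chuang, J. (2011). Nash equilibria for weakest target security games with heterogeneous agents. In *GameNets*.

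Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.

Kiekintveld, C., Jain, M., Tsai, J., Pita, J., Ordóñez, F., & Tambe, M. (2009). Computing optimal randomized resource allocations for massive security games. In *AAMAS*.

Letchford, J., & Vorobeychik, Y. (2012). Computing optimal security strategies for interdependent assets. In *UAI*. arXiv:1210.4873.

Lou, J., Smith, A. M., & Vorobeychik, Y. (2015). Multidefender security games. arXiv:1505.07548.

Lou, J., & Vorobeychik, Y. (2015). Equilibrium analysis of multi-defender security games. In *IJCAI*.

Mutzari, D., Aumann, Y., & Kraus, S. (2022). Robust solutions for multi-defender Stackelberg security games. In *IJCAI*. arXiv:2204.14000.

Siegel, R. (2009). All-pay contests. *Econometrica*, 77.

Song, Z., Ling, C. K., & Fang, F. (2023). Multi-defender security games with schedules. arXiv:2311.16392.

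## Appendix

### Proof of Theorem 3(c)

Form $M=\lfloor n/2\rfloor$ pairs of defenders, and let $v_p=1+\eta^{M-p+1}$ for $p=1,\dots,M$. Each member of pair $p$ owns one target, with configurations $(0,v_p,v_p)$ and $(\sigma_pv_p,0,0)$. Holding it at level $h\in[0,v_p]$ costs $H_p(h)=\sigma_p(v_p-h)$. Choose the $\sigma_p$ so that
$$H_1(1)=v_1,\qquad H_p(1)=v_p+\tfrac12-\eta\quad(p\ge2).$$
Then $v_p\le H_p(1)\le\frac32$ and $\sigma_p\ge1/\eta\ge6$. For $p\ge2$,
$$H_p(v_{p-1})=(1-\eta)H_p(1)\ge v_p+\tfrac12-\tfrac52\eta.\tag{7}$$
If $n$ is odd, the remaining defender owns one target with configurations $(0,\frac14,\frac14)$ and $(\frac12,0,0)$. Leaving everything unprotected shows that $OPT\le1+\eta$.

**A profile with regret at most $1/2$.** Put pair 1 at level 1. Each member of a pair $p\ge2$ pays $v_p+\frac12$, which puts her slightly below level 1. The unpaired defender, if any, pays $\frac12$, so her regret is at most $\frac12$.

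Each member of any pair $p$ has total loss $v_p+\frac12$. A deviation to a level at most 1 costs at least $v_p$. A deviation to a level $h>1$ has total loss $H_p(h)+h\ge v_p$. So all regrets are at most $\frac12$. The social loss is at least $3n/2$ for even $n$, and at least $3n/2-1$ for odd $n$.

**Every profile has regret at least $1/2$.** A member of pair $p$ can guarantee total loss at most $v_p\le7/6$ by paying nothing. At a level of at most $\frac12$ she pays at least 3. We may therefore assume that all paired defenders are above level $\frac12$. In particular, the unpaired defender is not attacked. Let $a$ be the highest level.

Suppose the attack set lies within one pair $p$, whose members have levels $a\ge b$. Their total losses sum to $H_p(a)+H_p(b)+a$. Each can avoid attack by moving just below the other. So their regrets sum to at least
$$H_p(a)+H_p(b)+a-\min\{H_p(b),v_p\}-\min\{H_p(a),v_p\}\ \ge\ a+(H_p(a)-v_p)^+.$$
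This is at least 1. That is clear for $a\ge1$, and for $a<1$ we have $H_p(a)-v_p\ge\sigma_p(1-a)\ge1-a$.

Otherwise the attack set meets two pairs $p'<p$, so $a\le v_{p-1}$. An attacked member of pair $p$ has total loss at least $H_p(a)+a/n$, which decreases in $a$. By (7) and $v_{p-1}\ge1$, her regret is at least $\frac12-\frac52\eta+\frac1n\ge\frac12$.

Thus $\epsilon^*=\frac12$, and the profile above attains it. ∎

### Proof of Theorem 5

Scale so that $R=1$, and subtract from each target's costs their minimum. Every defender can now guarantee total loss at most 1. Hence deviations costing more than 1 are irrelevant, and in a 1-equilibrium each defender pays at most 2. By Theorem 4, $\epsilon^*$ is the infimum of $\epsilon(q)$ over 1-equilibria. Put
$$\eta=\frac1{\lceil10/\delta\rceil},\qquad \bar c=\max\{1,\max_{j,o}c_j^o\},\qquad \mu=\frac{\eta}{m\bar c}.$$

**Step 1: rounding levels while preserving their order.** List the distinct values $V_j^o$ over all targets. In each gap $(z,z')$ between consecutive values, place the cut points
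$$z+(z'-z)\mu(1+\eta)^d\qquad\text{and}\qquad z'-(z'-z)\mu(1+\eta)^d$$
for all integers $d\ge0$ with $\mu(1+\eta)^d<1$. They divide the gaps into open *cells*. Let $G$ contain the attacker values, the cut points, and $n$ equally spaced points inside each cell. Its size and encoding length are polynomial in $N/\delta$.

Fix a 1-equilibrium $q$. Choose an increasing bijection $\varphi$ of the line that fixes all attacker values and cut points, and maps each defender's top level into $G$.

We lift $\varphi$ to a map $\Phi$ on each target's distributions. Let $x$ have level $h$. If $h$ lies in no cell, put $\Phi x=x$. Otherwise let $(z,z')$ be its gap, and write $x=\alpha x^++(1-\alpha)x^-$. Here $x^+$ and $x^-$ are $x$ conditioned on configurations of value at least $z'$ and at most $z$, respectively. If their levels are $V^+$ and $V^-$, then
$$\alpha=\frac{h-V^-}{V^+-V^-}.$$
Define $\Phi x$ by replacing $\alpha$ with $\alpha'=(\varphi(h)-V^-)/(V^+-V^-)$.

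The distribution $\Phi x$ has level $\varphi(h)$, so applying $\Phi$ to all targets preserves the attack set. Also, $\Phi$ is a bijection whose inverse is the lift of $\varphi^{-1}$. Since $h$ and $\varphi(h)$ lie in the same cell, one of the following holds.

- The cell is within $\mu(z'-z)$ of an end of its gap. Then $|\alpha'-\alpha|\le\mu$, and the target's cost rises by at most $\eta/m$.
- The distances from the level to $z$ and to $z'$ each grow by a factor of at most $1+\eta$. Then $\alpha'\le(1+\eta)\alpha$ and $1-\alpha'\le(1+\eta)(1-\alpha)$, so the target's cost grows by a factor of at most $1+\eta$.

In both cases $|\alpha'-\alpha|\le\eta$, so each attack loss changes by at most $\eta$. For every profile $\hat q$, therefore,
$$J_i(\Phi\hat q)\le J_i(\hat q)+(\mathrm{cost}_i(\hat q)+2)\eta,$$
and the same inequality holds for $\Phi^{-1}$.

It follows that $J_i(\Phi q)\le J_i(q)+4\eta$. Moreover, $\Phi^{-1}$ maps any deviation from $\Phi q$ of cost at most 1 to a deviation from $q$ whose total loss is at most $3\eta$ greater. Hence $\epsilon(\Phi q)\le\epsilon(q)+7\eta$, and all top levels in $\Phi q$ lie in $G$.

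**Step 2: short lists of strategies.** Fix a defender and a level $h\in G$. Give each of her targets $j$ the following options.

- For each label $g\in\{0,\dots,1/\eta\}^n$, a cheapest $x$ with $V_j(x)=h$ and $\eta g_i\le\ell_{ij}(x)\le\eta(g_i+1)$ for all $i$, if one exists. This is a linear program.
- If $h>f_j$, a distribution with level below $h$ and cost at most $\kappa_j(h)+\eta/m$.

For each number $s\ge1$ of targets at level $h$ and each sum of their labels, find a cheapest combination of options by dynamic programming over her targets. Collect these strategies for all $h\in G$. The resulting list has size $(N/\delta)^{O(n)}$ and is computed within the same time bound.

Every strategy with top level in $G$ is matched by a listed strategy with the same top level, the same number of top targets, and the same label sum. The listed strategy costs at most $\eta$ more. For every defender $i$, the average of $\ell_{ij}$ over its top targets differs by at most $\eta$.

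Replace every strategy in $\Phi q$ by its match. Each $J_i$ rises by at most $2\eta$. In Lemma 1, $b$ and $r$ are unchanged and $y$ changes by at most $\eta$, so $B_i$ changes by at most $\eta$. The resulting profile has regret at most $\epsilon(q)+10\eta$.

Finally, enumerate the $(N/\delta)^{O(n^2)}$ profiles of listed strategies, compute their regrets by Lemma 1, and return the best. The lists do not depend on $q$, so the returned profile has regret at most $\epsilon^*+10\eta\le\epsilon^*+\delta$. ∎
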